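# Two-Pass Spanners in Dynamic Streams by Sampling and Repair

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kapralov and Woodruff showed that two passes over a stream of edge insertions and deletions suffice to construct a $2^k$-spanner in $\tilde O(n^{1+1/k})$ bits of space. Their proof grows a $k$-level hierarchy of clusters and recovers the neighborhoods of those clusters from nested sketches.

We give a short proof that needs neither device. The first pass samples random neighbors. The second pass recovers every edge whose endpoints are still far apart in the sample, and a counting argument shows that there are few such edges. The same proof makes the stretch linear in $k$. For every integer $k\ge 1$ we obtain, with high probability, stretch at most $3k-1$ in unweighted graphs and $\min\{2^k,4k\}$ in weighted graphs. As in the original result, weighted edges are inserted and deleted whole, and weights multiply the space by the logarithm of the ratio between the largest and smallest weight.

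## 1. INTRODUCTION

A spanner is a sparse subgraph that approximately preserves all distances, so it can answer distance queries about a graph that is too large to store. In the dynamic streaming model the graph arrives as a sequence of edge insertions and deletions, and the spanner must be built in a few passes over that sequence. The standard tool in this model is linear sketching, introduced for graphs by Ahn, Guha and McGregor [AGM12a].

With $\tilde O(n^{1+1/k})$ space, the conjectured optimal stretch $2k-1$ can be reached in $k$ passes [BS07, AGM12b], and even in $\lfloor k/2\rfloor+1$ passes [FWY20, FKN21]. Kapralov and Woodruff [KW14, Theorem 1] proved that two passes give stretch $2^k$. Filtser, Kapralov and Nouri gave another account of that proof [FKN21, Appendix D] and used its clustering to lower the stretch to $2^{(k+3)/2}-3$. This is the best earlier two-pass bound that we know.

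These two-pass proofs share one structure. Clusters are merged level by level around sampled centers, and an induction bounds their diameters. A probabilistic argument shows that a cluster which stops growing has few neighbors. Finally, a sketch whose cells are themselves sketches finds one edge to each neighbor. We show that the theorem can be proved without this structure.

**Our results.** We use the model of [KW14], recalled in Section 2.

**THEOREM 1.** *For every integer $k\ge1$ there is a two-pass dynamic streaming algorithm that, with high probability, outputs a $\min\{2^k,4k\}$-spanner of an undirected graph with positive weights in $[w_{\min},w_{\max}]$. It uses $\tilde O(n^{1+1/k})\cdot\log(2w_{\max}/w_{\min})$ bits of space.*

This contains Theorem 1 of [KW14]. The dependence on the weights is the same as theirs (see their Remark 14), and $\tilde O(\cdot)$ absorbs it when the ratio is polynomial in $n$. We derive Theorem 1 from the unweighted case.

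**THEOREM 2.** *Let $k\ge2$ be an integer. Put $t=3$ if $k=2$, and $t=6\lfloor k/2\rfloor-1$ if $k\ge3$. There is a two-pass dynamic streaming algorithm that, with high probability, outputs a $t$-spanner of an unweighted undirected graph using $O(n^{1+1/k}\log^5 n)$ bits of space.*

The algorithm samples a subgraph $H$ and then adds every edge that $H$ stretches by more than $t$. The stretch bound therefore holds by definition, and the only task is to count the added edges.

To see why there are few, suppose that all degrees are about $d\ge s$, where $s\approx n^{1/k}$, and ignore logarithms. Attach every vertex to one of $n/d$ random centers, and then draw $ns$ random edges one at a time. A girth argument on the centers shows that at most $s^2n/d$ draws can join two vertices that are still far apart. Each edge is drawn at rate $s/d$, so we expect at most $(s^2n/d)/(s/d)=ns$ edges to remain badly stretched. The degree cancels.

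**Related work.** The individual ingredients are known.

- Attaching high-degree vertices to a small set of centers is a classical device [ACIM99], also used for the additive spanner of [KW14, Section 4].
- Dory, Fischer, Khoury and Leitersdorf [DFKL21] contract such stars separately for each degree class to obtain $O(k)$-spanners in the congested clique. Closest to our argument, Fischer, Horowitz and Oshman [FHO22] combine these contracted graphs with edge sampling and a modified Baswana–Sen algorithm in a massively parallel model. Their spanning tree algorithm also balances contraction against a sampling rate.
- Our count follows the sampling lemma of Karger, Klein and Tarjan [KKT95], with forests replaced by the high-girth graphs of the greedy spanner [ADD+93]. For $k=2$ we use the usual count for 3-spanners [BS07]. A sampling lemma for shortest path trees appears in [AHS25].
- Discarding the edges that a sample already handles is known as filtering [LMSV11]. It is applied to spanners in [FKN21, Section 5.1], where stretch $O(\log n)$ takes $\log n$ rounds.

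Our contribution is to combine these ideas so that a single round of filtering suffices after nonadaptive sampling. To our knowledge, stretch $O(k)$ in two passes and $\tilde O(n^{1+1/k})$ space is new. We do not treat the results of [KW14] on sparsifiers and additive spanners.

**Organization.** Section 2 gives the model and three standard facts. Section 3.1 describes and analyzes the algorithm offline, and Section 3.2 implements it in two passes.

## 2. PRELIMINARIES

The vertex set $V$ has size $n\ge2$. The stream is fixed in advance and updates a vector $x$ of edge multiplicities indexed by $\binom V2$. Multiplicities are nonnegative integers bounded by $\mathrm{poly}(n)$. The graph is $G=(V,E)$, where $E$ is the support of the final vector, and $\deg(v)$ counts distinct neighbors. In a weighted stream, each update inserts an edge or removes it entirely, and carries that edge's weight.

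The notation $\tilde O$ hides powers of $\log n$. High probability means probability at least $1-n^{-a}$ for any desired constant $a$.

**DEFINITION 3.** *A subgraph $H$ of $G$ is a $t$-spanner if $\mathrm{dist}_H(u,v)\le t\cdot \mathrm{dist}_G(u,v)$ for all $u,v\in V$.*

It suffices that the endpoints of each edge of $G$ are joined in $H$ by a path at most $t$ times as long as that edge. The following is the only result that we use without proof.

**THEOREM 4** ($\ell_0$-SAMPLING, [JST11, Theorem 2]). *For every constant $a$ there is a randomized linear sketch of $O(\log^3 n)$ bits, including its seed, with the following guarantee for vectors $y\in\mathbb Z^n$ with entries bounded by $\mathrm{poly}(n)$. If $y=0$, it returns nothing. Otherwise its output is within statistical distance $n^{-a}$ of a uniformly random element of the support of $y$.*

**FACT 5** (SPARSE RECOVERY). *A nonnegative integer vector $y$ with at most $B$ nonzero entries, whose dimension and entries are bounded by $\mathrm{poly}(n)$, can be recovered from a deterministic linear sketch of $O(B\log n)$ bits.*

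PROOF. Take a prime $p\le\mathrm{poly}(n)$ exceeding both bounds, and maintain $\sum_j j^r y_j \bmod p$ for $0\le r<2B$. Any set of at most $2B$ columns of this Vandermonde matrix is linearly independent, so the sums determine $y$. It can be found by exhaustive search in the same space, or efficiently by Reed–Solomon decoding. □

We count a loop as a cycle of length 1, and two parallel edges as a cycle of length 2.

**FACT 6** (MOORE BOUND). *Let $g\ge1$ be an integer. A multigraph on $N$ vertices with no cycle of length at most $2g$ has at most $2N^{1+1/g}$ edges.*

PROOF. Repeatedly delete a vertex of degree at most $N^{1/g}+1$. If some vertex survived, more than $N$ paths of length $g$ would start from it. Two of them would end at the same vertex, giving a cycle of length at most $2g$. So every vertex is deleted, and there are at most $N(N^{1/g}+1)$ edges. □

## 3. TWO PASSES: SAMPLING AND REPAIR

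Until the proof of Theorem 1, the graph is unweighted and $k,t$ are as in Theorem 2. Set
$$s=\lceil n^{1/k}\rceil,\qquad D=\{s,2s,4s,\dots\}\cap[1,n],\qquad L=2\ln n+1 .$$
An edge $uv\in E$ is *long* for a subgraph $H$ if $\mathrm{dist}_H(u,v)>t$. Adding edges to $H$ can only shrink the set of long edges.

### 3.1 Offline algorithm

**First phase – sampling.** Start with $H=(V,\emptyset)$ and perform two steps, making all random choices independently.

1. *Stars.* For each $d\in D$, form a set $C_d$ by picking $\lceil 2(n/d)\ln n\rceil$ uniformly random vertices with replacement. Thus $|C_d|\le Ln/d$. Each vertex $v$ that has a neighbor in $C_d$ picks one such neighbor $c_d(v)$ at random and adds the edge $v\,c_d(v)$ to $H$.
2. *Draws.* Repeat $ns$ times: pick a uniformly random vertex $u$ and, unless it is isolated, a uniformly random neighbor $v$ of $u$. Add $uv$ to $H$.

**Second phase – repair.** Output $H$ together with all edges that are long for $H$.

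The output is a $t$-spanner by definition. It remains to count the long edges.

Fix $d\in D$ and any outcome of step 1, and write $c=c_d$. Let $E_d$ be the set of edges $uv$ for which
$$d\le\min\{\deg (u),\deg (v)\}<2d$$
and both $c(u)$ and $c(v)$ are defined. Let $H_i$ be the graph after $i$ draws, so that $H_0$ consists of the stars. Call draw $i$ *useful* if it returns an edge of $E_d$ that is long for $H_{i-1}$.

**CLAIM 7.** *Every sequence of draws contains at most $2L^2s^2n/d$ useful draws.*

PROOF. Suppose first that $k=2$. Label each useful draw $(u,v)$ with the pair $(u,c(v))$. If an earlier useful draw $(u,v')$ had the same label, the walk $u,v',c(v),v$ would already be present, and $uv$ would not be long. So the labels are distinct, and there are at most $n|C_d|\le s^2\cdot Ln/d$ of them.

Now let $k\ge3$ and $g=\lfloor k/2\rfloor$. Form a multigraph $F$ on $C_d$ with one edge $c(u)c(v)$ for each useful draw $uv$. Suppose that $F$ has a cycle of length $\ell\le2g$. Let draw $i$, with edge $uv$, be the last draw on this cycle. Every other edge $c(a)c(b)$ of the cycle corresponds to a walk $c(a),a,b,c(b)$ in $H_{i-1}$. Going from $u$ to $c(u)$, around the cycle to $c(v)$, and then to $v$ gives
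$$\mathrm{dist}_{H_{i-1}}(u,v)\le 3(\ell-1)+2\le 6g-1=t .$$
This contradicts the usefulness of draw $i$.

By Fact 6, then, $F$ has at most $2|C_d|\cdot|C_d|^{1/g}$ edges. Since $|C_d|\le Ln/s\le Ls^{k-1}\le Ls^{2g}$, we have $|C_d|^{1/g}\le Ls^2$. Together with $|C_d|\le Ln/d$, this proves the claim. □

**LEMMA 8.** *After the first phase, the expected number of long edges is at most*
$$\mu:=4L^2ns|D|+ns+1=O(n^{1+1/k}\log^3n).$$

PROOF. Keep $d$ and the outcome of step 1 fixed. Let $b_i$ be the number of edges of $E_d$ that are long for $H_i$, so that $b_0\ge b_1\ge\dots\ge b_{ns}$.

Each edge of $E_d$ has an endpoint of degree less than $2d$. Hence draw $i$ returns it with probability at least $1/(2dn)$, whatever the earlier draws were. It follows that draw $i$ is useful with probability at least $\mathbf E[b_{i-1}]/(2dn)\ge\mathbf E[b_{ns}]/(2dn)$. Summing over the draws and applying Claim 7,
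$$ns\cdot\frac{\mathbf E[b_{ns}]}{2dn}\le\frac{2L^2s^2n}{d},\qquad\text{that is,}\qquad \mathbf E[b_{ns}]\le4L^2ns .$$
Averaging over step 1 and summing over $d\in D$ gives the first term of $\mu$.

An edge that lies in no $E_d$ is of one of two kinds.

- It has an endpoint of degree less than $s$. There are at most $ns$ such edges.
- Its smaller endpoint degree lies in $[d,2d)$ for some $d\in D$, but an endpoint has no neighbor in $C_d$. For a given edge this has probability at most $2(1-d/n)^{2(n/d)\ln n}\le2/n^2$, so the expected number of such edges is at most 1. □

### 3.2 Implementation in a dynamic stream

**First pass – sampling.** Choose the sets $C_d$ and the $ns$ vertices $u$ of step 2 before the pass. Everything else in the first phase asks for a random neighbor of a known vertex $v$ in a known set $C$, which is either some $C_d$ or $V$. An $\ell_0$-sampler for the vector $(x_{vw})_{w\in C\setminus\{v\}}$ answers this request. We use an independent sampler for each request.

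Run $R=O(\log n)$ independent copies of the first phase in this way. Let $H$ be the union of the resulting graphs, and store it.

**Second pass – repair.** Maintain one sketch from Fact 5 with $B=\lceil2\mu\rceil$. When an update to a pair $uv$ arrives, compute $\mathrm{dist}_H(u,v)$ by breadth-first search, and pass the update to the sketch exactly when this distance exceeds $t$. At the end, decode the sketch and output $H$ together with the recovered edges.

**Proof of Theorem 2.** There are polynomially many samplers. By Theorem 4, treating them all as exact changes the failure probability by an arbitrarily small inverse polynomial.

By Lemma 8 and Markov's inequality, each copy leaves at most $B$ long edges with probability at least $1/2$. An edge that is long for $H$ is long for every copy, so $H$ has at most $B$ long edges with probability at least $1-2^{-R}$.

The graph $H$ does not change during the second pass. The vector sketched there is therefore $x$ restricted to the pairs at distance more than $t$ in $H$, and its support is exactly the set of long edges. Fact 5 recovers them all, so the output is a $t$-spanner.

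The first pass uses at most $R(n|D|+ns)$ samplers, or $O(n^{1+1/k}\log^5n)$ bits. This bound also covers the random choices, the graph $H$, and the $O(B\log n)$ bits of the second pass. □

**Proof of Theorem 1.** For $k=1$, store the whole graph. For $k\ge2$, split the stream into the $O(\log(2w_{\max}/w_{\min}))$ weight classes $[(4/3)^j,(4/3)^{j+1})$. Apply Theorem 2 to all classes in parallel, ignoring weights, and output the union of the spanners. At most $n^2$ classes end up nonempty, and the others return nothing, so all runs succeed with high probability.

The endpoints of an edge of weight $w$ are then joined by at most $t$ output edges from its own class, of total weight at most $\frac43tw$. For $k=2$ we have $\frac43t=4$, and for $k=3$ we have $\frac43t=\frac{20}{3}<8$. For $k\ge4$ we have $\frac43t<4k\le2^k$. In every case the stretch is at most $\min\{2^k,4k\}$. □

**REMARK 9.** *If the weights are $O(\log n)$-bit integers, they can be reported with the spanner in the same space. In the second pass, record the weights of the edges of $H$ directly, and feed weights in place of multiplicities to the sparse recovery sketch.*
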